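\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\E{{\bf E}}
\def\one{{\bf 1}}
\def\by{{\bf y}}
\def\bd{{\bf d}}
\def\bu{{\bf u}}
\def\cF{{\cal F}}
\def\cK{{\cal K}}
\def\cT{{\cal T}}
\def\eps{\epsilon}

\title{A Polylogarithmic Approximation for Monotone Submodular Maximization
under Totally Unimodular Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For monotone submodular objectives, the multilinear relaxation can be solved
within a constant factor whenever linear optimization is tractable. The symmetry
gap therefore cannot rule out a constant-factor approximation. What remains is
the difficulty of rounding, and the relaxation has a polynomial integrality gap
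even when the constraints are totally unimodular.

We show that the true loss for such constraints is only polylogarithmic. Our main
result is a randomized polynomial-time $\Omega(1/\log^8 n)$-approximation, in the
value oracle model, for maximizing a monotone submodular function subject to an
{\em arbitrary} totally unimodular system. The system may contain equations,
covering constraints and auxiliary variables, and it is satisfied exactly. Under
known complexity assumptions, a nearly logarithmic loss is unavoidable.

Along the way we obtain an $\Omega(1/\log^4 n)$-approximation over the directed
cuts of a digraph. This covers antichains of a poset, minimum cuts, stable
matchings and schedules with time lags.
\end{abstract}

\section{Introduction}

A function $f:2^X\to\mathbb R_+$ is {\em submodular} if
$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$, and {\em monotone} if adding
elements never lowers its value. We write $f(T\mid S)=f(S\cup T)-f(S)$. For a
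monotone submodular function, this marginal value is nonincreasing in $S$. We
study the problem $\max\{f(S):S\in\cF\}$, where $f$ is monotone submodular and is
accessed through a value oracle.

A basic question is how much of linear combinatorial optimization survives when
the objective becomes submodular. For matroids the answer is a factor of $1-1/e$
\cite{CCPV11}. In this paper we consider the other classical source of integral
polyhedra, total unimodularity.

\medskip\noindent{\bf Solving and rounding.}
The standard approach maximizes the multilinear extension of $f$ over the convex
hull of $\cF$, and then rounds. Vondr\'ak \cite{Von13} introduced the symmetry gap
as a general obstruction to the first step, and for down-closed constraints the
exact threshold of that step has since been determined \cite{CGLSZ}. He also
pointed out the limit of the method \cite[Section 2]{Von13}: it does not see the
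difficulty of rounding. For monotone $f$ the first step always achieves $1-1/e$,
so any larger loss comes from the second.

Rounding is well understood for matroids and for many packing constraints
\cite{CCPV11,CVZ14}. It can fail badly for totally unimodular systems. Take a
poset with $k$ layers of $k$ elements, each layer entirely below the next. Let
$\cF$ be the family of antichains, and let $f(S)$ count the layers that $S$
meets. Every antichain has value at most $1$, whereas the fractional point
$(1/k,\ldots,1/k)$ has multilinear value at least $(1-1/e)k$. Bipartite perfect
matchings have a similar gap \cite{ETNV24}.

\medskip\noindent{\bf Paths and matchings.}
For one type of totally unimodular constraint, this barrier has been overcome.
The recursive greedy algorithm of Chekuri and P\'al \cite{CP05} loses a
logarithmic factor for walks in a digraph, in quasi-polynomial time. In polynomial
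time, the loss was reduced to $n^\eps$ \cite{RZ26}, then to a subpolynomial factor
\cite{Roh26}, and recently to a logarithmic one \cite{GSO26}. Chekuri, Rohwedder,
Singer, Vondr\'ak and Zenklusen \cite{CRSVZ26} showed that such results transfer
to bipartite perfect matchings and to common bases of two matroids.

These algorithms rely on the fact that a walk can be split at a single vertex. A
cut or an antichain has no such small separator. The best published guarantee we
know of for all totally unimodular systems is $\Omega(1/(\sqrt n\log n))$. It
follows by approximating $f$ everywhere by the square root of a linear function
\cite{GHIM09}.

\subsection{Our results}

\begin{theorem}\label{thm:main}
Let $A$ be a totally unimodular matrix with at most $n$ rows and columns, let
${\bf b}$ be an integer vector, and suppose that
$$\cF=\{S\subseteq X:\ A(\one_S,{\bf z})\le{\bf b}
 \mbox{ for some integer vector }{\bf z}\}$$
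is nonempty. There is a randomized polynomial-time
$\Omega(1/\log^8 n)$-approximation for $\max\{f(S):S\in\cF\}$, where $f$ is any
nonnegative monotone submodular function given by a value oracle.
\end{theorem}

The guarantee is optimal up to the exponent of the logarithm. Already for
bipartite perfect matchings, there is no quasi-polynomial-time
$\omega(\log\log n/\log n)$-approximation, assuming the projection games
conjecture and $NP\not\subseteq\bigcap_{\eps>0}ZPTIME(2^{n^\eps})$
\cite[Theorem 6]{CRSVZ26}. We do not determine the best exponent, and for paths
and matchings the bound of \cite{GSO26} is better than ours. We consider only
monotone objectives. Without monotonicity the symmetry gap is itself an
obstruction, even under two cardinality equations \cite{Von13}.

The central new case is that of cuts. In a digraph with terminals $s\ne t$, call
a vertex set $U$ {\em closed} if $t\in U$, $s\notin U$, and no arc leaves $U$. The
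arcs entering a closed set form a {\em directed cut}.

\begin{theorem}\label{thm:cuts}
There is a randomized polynomial-time $\Omega(1/\log^4 n)$-approximation for
maximizing a nonnegative monotone submodular function of the arcs over the
directed cuts of a digraph of size $n$.
\end{theorem}

\noindent{\bf Rounding with a certificate.}
We do not maximize an extension of $f$. Given a fractional point, we round it
without looking at $f$. We then construct an affine function which is at least
$OPT$ at the optimal solution, and which at the given point is at most a
polylogarithmic multiple of the value of the rounding. If the rounding is poor,
this function supplies a direction towards the optimum.

For cuts, a fractional point is a potential on the vertices. We perturb it at
logarithmically many scales, so that arcs at nearly the same height either share
a nearby ancestor and a nearby descendant, or can be rounded independently. For
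paths, we add rare jumps at logarithmically many scales to a random walk, so that
walks started along a fixed path can be coupled to merge quickly.

Seymour's theorem \cite{Sey80} reduces a general system to these two cases, but
they are nested to depth $\Theta(\log n)$. Applying an approximation algorithm as
a black box at each level would multiply the losses. Our two roundings lose only a
factor $1-O(\eps)$ multiplicatively, and their polylogarithmic losses {\em add}
over the levels.

Several ingredients come from earlier work. Rounding along a tree and paying once
per level follows Garg, Konjevod and Ravi \cite{GKR00} and the analysis of
recursive greedy \cite{CP05}; an LP-based treatment of walks appears in
\cite{RZ26}. Exponential shifts are taken from Miller, Peng and Xu \cite{MPX13}.
Our dyadic coupling is modeled on the Rademacher--Menshov chaining argument, and
costs measured beyond a longest common prefix also play a role in \cite{GSO26}.
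Seymour's theorem has been used for other optimization problems in
\cite{DK14,AWZ17}.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:app} lists applications. Section~\ref{sec:proof} proves both
theorems from two lemmas, which are established in Sections~\ref{sec:gates}
and~\ref{sec:decomp}. The Appendix contains four elementary probabilistic facts.

\section{From unimodularity to approximation: applications}\label{sec:app}

Theorem~\ref{thm:main} applies directly to flows with lower and upper bounds, to
interval constraints, and to systems of difference constraints. The following
problems are instances of Theorem~\ref{thm:cuts}. In each case, arcs that do not
represent elements are ignored by the objective.

\medskip\noindent{\bf Antichains.}
Represent each element $e$ of a poset by an arc $(e^-,e^+)$, add an arc
$(e^+,e'^-)$ whenever $e<e'$, and add isolated terminals. The sets of elements
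occurring in directed cuts are exactly the antichains.

\medskip\noindent{\bf Minimum cuts.}
Fix a maximum $s$-$t$ flow in a network with positive capacities. The sink sides
of the minimum cuts are the closed sets of the reversed residual graph
\cite{PQ80}. So we can approximately maximize a secondary submodular objective
over all minimum cuts.

\medskip\noindent{\bf Stable matchings.}
The stable matchings of a bipartite instance with strict preferences correspond to
the ideals of the rotation poset \cite{GI89}. Let $U$ consist of $t$ and the
rotations not yet applied. Add to the poset an arc for each stable pair, from the
rotation that creates it (or $s$) to the rotation that removes it (or $t$). The
pair is matched exactly when its arc enters $U$.

\medskip\noindent{\bf Schedules with time lags.}
Jobs receive integer start times $t_j$ in a polynomial horizon, subject to
constraints $t_j\ge t_i+d_{ij}$. The objective is a monotone submodular function
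of the pairs $(j,t_j)$. As in \cite{MSSU03}, put the vertex $(j,\tau)$ in $U$ when
$t_j<\tau$. Each lag becomes a set of arcs, and the arc from $(j,\tau)$ to
$(j,\tau+1)$ enters $U$ exactly when $t_j=\tau$.

\section{From unimodularity to approximation: proof}\label{sec:proof}

\paragraph{The roadmap}
We first put the problem in a homogeneous form. Next we define two kinds of
{\em gates}, state how to round one gate, and state how to build an arbitrary
system from gates. This gives a linear program. From any of its points we sample a
set $S$, which need not be feasible. We bound the value of $S$ in
Lemma~\ref{lem:value} and its infeasibility in Lemma~\ref{lem:load}.

We use the following standard facts \cite{Sch86,Oxl11}. The kernel of a totally
unimodular matrix is called a {\em regular space}. A subspace is regular if and
only if each of its nonzero vectors of minimal support is a multiple of a
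$\{0,\pm1\}$-vector. These $\{0,\pm1\}$-vectors are its {\em signed circuits}.
Every vector $\by$ of a regular space is a nonnegative combination of signed
circuits that {\em conform} to $\by$, meaning that their nonzero entries have the
same signs as in $\by$. If $\by$ is integral, the coefficients can be taken
integral. The intersection of a regular space with an integer box is an integral
polytope.

\paragraph{Normal form}
Add slack variables, so that the system consists of equations with matrix
$[A\ I]$ and integer or infinite bounds on the variables. The variables in $X$ have
bounds $0$ and $1$. Find an integer solution, and let $S_0\in\cF$ be its set. If a
variable may rise by $a^+$ and fall by $a^-$ from this solution, take
$\min\{|X|,a^+\}$ copies of its column and $\min\{|X|,a^-\}$ copies of the negated
column. This gives a totally unimodular matrix $B$, with column set $E$ and kernel
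$W$. Identify each element of $X\setminus S_0$ with its unique copy.

Call $T\subseteq E$ {\em feasible} if $\one_T\in W$. Such a set yields a member of
$\cF$ containing $T\cap(X\setminus S_0)$. Conversely, let $S^*\in\cF$ be optimal.
Decompose the difference between the solutions for $S^*$ and $S_0$ into conforming
signed circuits, and keep the at most $|X|$ circuits that meet $X$. Their sum gives
a feasible set containing $S^*\setminus S_0$. Since
$f(S^*)\le f(S_0)+f(S^*\setminus S_0)-f(\emptyset)$ and we may always return
$S_0$, it suffices to maximize $f(T\cap(X\setminus S_0))-f(\emptyset)$ over
feasible sets $T$.

From now on $f$ denotes this function on $2^E$, and $O$ is a feasible set of
maximum value $OPT$. Using linear programming, delete the elements that lie in no
feasible set. We write $n$ for an upper bound on $|E|$, polynomial in the original
size and larger than a suitable constant. Then $f(E)\le n\cdot OPT$. The letter
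$\varphi$ always denotes a monotone submodular function on $2^E$ with
$\varphi(\emptyset)=0$.

\begin{definition}
A {\em gate} is a digraph with terminals $s\ne t$ and a set of distinguished arcs,
called {\em ports}. There are two kinds.
\begin{itemize}
\item A {\em run} of a {\em cut gate} is a closed set. It uses the ports that
enter it.
\item A {\em run} of a {\em path gate} is an $s$-$t$ walk. It uses the ports that
it traverses, with multiplicity. A path gate has no parallel arcs and no arc into
$s$. The only arc out of $t$ is a loop, which is not a port.
\end{itemize}
\end{definition}

Each gate $g$ has a polyhedral cone $\cK_g$ of nonnegative vectors. The
coordinates of $\xi\in\cK_g$ include an {\em intensity} $m=m(\xi)$ and a number
$x_i=x_i(\xi)$ for each port $i$.

For a cut gate, the other coordinates form a potential $p$. We require
$0=p(s)\le p(v)\le p(t)=m$ for every vertex $v$, $p(u)\le p(v)$ for every arc
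$(u,v)$, and $x_i=p(v)-p(u)$ for every port $i=(u,v)$. The {\em profile} of a run
$U$ is the vector with $m=1$ and $p=\one_U$.

For a path gate, let $h\ge1$ be least such that $2^h$ is at least the number of
arcs. The other coordinates are $x^j(u,v)$ for $0\le j\le h$ and $z^j(u,v,w)$ for
$1\le j\le h$. We require that $x^h$ equals $m$ at $(s,t)$ and zero elsewhere, that
$x^0$ is supported on arcs, that $x_i=x^0(i)$, and that
$$x^j(u,w)=\sum_v z^j(u,v,w),\qquad
 x^{j-1}(u,v)=\sum_w z^j(u,v,w)+\sum_w z^j(w,u,v).$$
Pad a run with at most $2^h$ arcs to a walk $v_0,\ldots,v_{2^h}$. Its profile has
$m=1$. The vector $x^j$ counts the pairs $(v_{k2^j},v_{(k+1)2^j})$, and $z^j$
counts these pairs together with their midpoints.

To {\em expand} a pair $(u,w)$ of scale $j$, choose a midpoint $v$ with probability
$z^j(u,v,w)/x^j(u,w)$ and expand $(u,v)$ and $(v,w)$ at scale $j-1$. In
expectation, this turns mass $x^j$ into mass $x^{j-1}$, and eventually into $x^0$.
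For both kinds of gates, every vector of $\cK_g$ is a nonnegative combination of
profiles: take the level sets of $p$, or expand $(s,t)$.

\begin{lemma}[Rounding a gate]\label{lem:gate}
Let $g$ be a gate with at most $N$ vertices and arcs, let $1/N\le\eps\le1/12$, and
put $\theta=1-6\eps$. Let $\xi\in\cK_g$ be nonzero, with all nonzero coordinates in
$[1/N,N]$. There is a random run of $g$, in which some uses of ports are
{\em marked}, such that:
\begin{enumerate}
\item[(i)] The expected number of marked uses of port $i$ is at most $x_i/m$. The
expected number of all its uses is $x_i/m$ in a path gate, and at most
$\min\{1,(x_i+2)/m\}$ in a cut gate.
\end{enumerate}
Suppose further that a random set $R_i\subseteq E$ is given for every port $i$.
Let $R$ be the union, over all marked uses, of independent copies of the
corresponding sets $R_i$. Then there are random {\em contexts} $S_i\subseteq E$
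with the following property. For every $\varphi$ there is a function $\ell$, equal
to a nonnegative constant plus a linear function that is nonnegative on $\cK_g$,
satisfying:
\begin{enumerate}
\item[(ii)] $\theta\sum_i x_i\,\E\varphi(R_i\mid S_i)\le m\,\E\varphi(R)$, where
$R_i$ and $S_i$ are independent.
\item[(iii)] $\ell(\xi)\le\kappa m\,\E\varphi(R)$, where
$\kappa=O(\eps^{-2}\log^4N)$.
\item[(iv)] Let $\omega$ be a sum of profiles, with support contained in that of
$\xi$. Let $O_i\subseteq E$ be sets with $O_i=\emptyset$ whenever $x_i(\omega)=0$.
Then
$$\theta\,\varphi\Big(\bigcup_iO_i\Big)\le
 \ell(\omega)+\sum_i\E\varphi(O_i\mid S_i).$$
\item[(v)] Given samples of the $R_i$, the run and the contexts can be sampled in
expected time $poly(N)$. In the same time we can sample, for each coefficient of
$\ell$, an unbiased estimate which is a linear combination of marginal values of
$\varphi$ with total absolute weight $poly(N)$.
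\end{enumerate}
\end{lemma}

Part (iv) passes the target $\bigcup_i O_i$ on to the ports, at the price
$\ell(\omega)$. Part (ii) says that the total value available at the ports exceeds
the value at the gate by a factor of at most $1/\theta$. This is why the factor
$\kappa$ will not be compounded.

Now let each port {\em call} an element of $E$ or another gate, with no cyclic
calls, and declare some gates {\em initial}. The {\em call forest} has a root for
each initial gate. Below a copy of a gate, it has for each port a separate copy of
the object called.

\begin{lemma}[Decomposition]\label{lem:decomp}
Given $B$, we can construct in polynomial time a collection of gates, with levels
in $\{1,\ldots,H\}$ for some $H=O(\log n)$. Each port calls an element or a
non-initial gate of higher level, and the following hold.
\begin{enumerate}
\item[(a)] Each gate $g$ has a {\em demand} vector $\bd_g$, which is zero if $g$ is
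initial. The demand of an element is its column of $B$. In every run of $g$, the
demands of the objects called add up to $\bd_g$.
\item[(b)] Each port $i$ of a cut gate has a vector $\bu_i\in[0,1]^E$ such that
$B\bu_i$ is the demand of the object called. Every element is in the support of
$O(\log n)$ of these vectors.
\item[(c)] The call forest has polynomial size.
\item[(d)] Every feasible set is a disjoint union of at most $n$ sets, each
obtained as follows. Start at an initial gate, choose a run that uses no arc twice,
and continue in the same way at each gate called. The elements called are those of
the set, each exactly once.
\end{enumerate}
\end{lemma}

We postpone the proofs of these two lemmas and derive the main theorems.

\paragraph{The linear program}
Assign a vector $\xi_\nu$ to each node $\nu$ of the call forest. For a copy of a
gate $g$, we require $\xi_\nu\in\cK_g$ and $x_i\le m\le n$ for all ports. For a
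copy of an element, $\xi_\nu$ consists of an intensity $m\ge0$. The intensity of
the child at port $i$ must equal $x_i$. The {\em load} of an element, defined as
the total intensity of its copies, must be at most $1$. Call this polytope $Q$.
Adding up the profiles in Lemma~\ref{lem:decomp}(d) gives an integer point
$\omega\in Q$ with load vector $\one_O$.

As long as some coordinate has a maximum over $Q$ strictly between $0$ and $1$, fix
it to zero. This keeps $\omega$ in $Q$. Then choose a maximizer for every
coordinate, and let $\xi^\circ$ be their average. Put $\eps=1/(12H)$, so that
$\theta^H\ge1/2$. Choose $N=poly(n)$ to exceed $1/\eps$, the size of every gate,
the number of coordinates, and twice the $\ell_1$-norm of every point of $Q$.

We round points $\xi=\xi'+\xi^\circ$ with $\xi'\in Q$. Their loads are at most $2$,
their nonzero coordinates are at least $1/N$, and their supports contain the
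support of $\omega$.

\paragraph{The rounding}
The additive term $2$ in Lemma~\ref{lem:gate}(i) would be too expensive if a gate
had many copies of substantial intensity. We therefore merge some copies first.

Let $M_g$ be the total intensity in $\xi$ of the copies of $g$. Call a non-initial
gate {\em heavy} if $M_g\ge1$. Detach every copy of a heavy gate from its parent.
The resulting trees with the same gate at the root are isomorphic; identify them
and add their vectors. We call the result the {\em merged forest}, and apply the
same linear map to $\omega$. Nodes of intensity zero in $\xi$ are discarded. Each
heavy gate now has one copy, so for every gate $g$,
\begin{equation}\label{eq:merge}
\sum_{\nu\mbox{\scriptsize\ a copy of }g}\min\{1,m_\nu\}\le1,
\end{equation}
where $m_\nu$ denotes intensity in the merged forest. Lemma~\ref{lem:gate} applies
at every copy of a gate.

To {\em execute} a copy of an element $e$, return $\{e\}$. To execute a copy of a
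gate, sample its run. For each marked use of a port whose child was not detached,
execute that child independently, and return the union of the results. Let $R_\nu$
be the random set returned by $\nu$. In the notation of Lemma~\ref{lem:gate}, we
have $R_i=\emptyset$ at a detached port.

Finally, perform $\lceil m_\nu\rceil$ independent trials at every root $\nu$, each
of which executes $\nu$ with probability $m_\nu/\lceil m_\nu\rceil$. Let $S$ be the
union of all sets returned.

\begin{lemma}\label{lem:value}
There is an affine function $L$, depending on $\xi'$ but not on $O$, such that
$$L(\omega)\ge OPT\qquad\mbox{and}\qquad L(\xi')\le O(\log^7n)\,\E f(S).$$
\end{lemma}

\begin{proof}
At each root of the merged forest put $\varphi_\nu(T)=\E f(T\mid S)$. If $\nu'$ is
the child of $\nu$ at port $i$, put $\varphi_{\nu'}(T)=\E\varphi_\nu(T\mid S_i)$.
At a copy of a gate, let $\ell_\nu$ be given by Lemma~\ref{lem:gate} for
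$\varphi_\nu$. At a copy of an element $e$, let $\ell_\nu$ be $\varphi_\nu(\{e\})$
times the intensity. Define
$$L=\E f(S)+2\sum_\nu\ell_\nu,$$
where each $\ell_\nu$ is composed with the merging map.

Let $O_\nu$ consist of the elements that have a copy of positive
$\omega$-intensity in the subtree of $\nu$. The sets $O_\nu$ at the roots cover
$O$. By part (iv) and induction on the height,
$\theta^H\varphi_\nu(O_\nu)$ is at most the sum of $\ell_{\nu'}(\omega)$ over the
subtree of $\nu$. Therefore
$$f(O)\le\E f(S)+\sum_{\nu\mbox{\scriptsize\ a root}}\varphi_\nu(O_\nu)
 \le L(\omega).$$

Let $V_d$ be the sum of $m_\nu\,\E\varphi_\nu(R_\nu)$ over the nodes at depth $d$.
The trials at the roots are independent, so Lemma~\ref{lem:union} gives
$V_0\le\E f(S)$. Part (ii) gives $\theta V_{d+1}\le V_d$. Hence $V_d\le2\E f(S)$
for all $d\le H$. By part (iii), taking $\kappa\ge1$,
$$L(\xi')\le L(\xi)\le\big(1+4\kappa(H+1)\big)\E f(S).$$
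Here $\kappa=O(H^2\log^4N)=O(\log^6n)$.
\end{proof}

\begin{lemma}\label{lem:load}
Together with $S$, we can compute a vector $\by\in W$ such that $\by\ge\one_S$ and
$\E y_e=O(\log n)$ for every $e\in E$.
\end{lemma}

\begin{proof}
For a node $\nu$ of the original call forest, let $\by_\nu$ be the load vector
that $\xi$ places on its subtree. Each cone is generated by profiles, so by
Lemma~\ref{lem:decomp}(a) and induction, $B\by_\nu$ is the intensity of $\nu$ times
its demand. In particular, the total load vector $\by^*\le2\cdot\one$ lies in $W$.

For a port $i$ of a merged node, let $\by_i$ be the sum of $\by_\nu$ over the
original nodes attached at this port. Summed over all ports of all merged nodes of
one level, these vectors total at most $\by^*$.

During the rounding, add up the following nonnegative vectors. Each executed element
contributes its unit vector. Each use of a port $i$ that is not followed by an
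execution contributes $\bu_i$ if it belongs to a cut gate and $x_i<1$, and
$\by_i/x_i$ otherwise. Call the total $\by'$. By Lemma~\ref{lem:decomp}(a) and (b),
$B$ maps the total contribution of an execution to the demand of the node executed.
Hence
$$B\by'=\sum_{g\mbox{\scriptsize\ heavy}}N_g\bd_g,$$
where $N_g\le\lceil M_g\rceil\le2M_g$ is the number of executions of $g$.

By part (i) of Lemma~\ref{lem:gate} and induction, each node $\nu$ is executed at
most $m_\nu$ times in expectation. Thus the elements contribute at most $\by^*$ to
$\E\by'$. A port with substitute $\by_i/x_i$ is used at most $3x_i$ times in
expectation, so all such ports contribute at most $3H\by^*$. A port of $\nu$ with
substitute $\bu_i$ is used at most $\min\{m_\nu,3\}$ times in expectation. By
(\ref{eq:merge}) and Lemma~\ref{lem:decomp}(b), these ports contribute $O(\log n)$
to each coordinate.

Let $\by_g$ be the sum of $\by_\nu$ over the original copies of a heavy gate $g$.
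Then $B\by_g=M_g\bd_g$ and $\sum_g\by_g\le H\by^*$. The vector
$$\by=\by'+\Big(2H\by^*-\sum_{g\mbox{\scriptsize\ heavy}}\frac{N_g}{M_g}\by_g\Big)$$
lies in $W$, and the term in parentheses is between $0$ and $4H$ in every
coordinate. Since $\by'\ge\one_S$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first find a good point $\xi'$. By part (v) of Lemma~\ref{lem:gate}, the
gradient of $L$ has an unbiased estimate of norm at most $G=poly(N)f(E)$. For
$k=1,\ldots,T$, let $\xi^k$ be the Euclidean projection onto $Q$ of
$\gamma\sum_{j<k}{\bf g}^j$, where $\gamma>0$ is a step size. Let $L^k$ be the
function of Lemma~\ref{lem:value} for $\xi'=\xi^k$, and let ${\bf g}^k$ be a fresh
estimate of its gradient. The standard regret bound for this method
\cite[Section 2]{SS12} states that, for any sequence of vectors ${\bf g}^k$,
$$\sum_{k=1}^T{\bf g}^k\cdot(\omega-\xi^k)\le
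 \frac{\|\omega\|^2}{2\gamma}+\gamma\sum_{k=1}^T\|{\bf g}^k\|^2.$$
For $\gamma=N/(G\sqrt T)$ the right-hand side is at most $2NG\sqrt T$. Take
expectations, and recall that $L^k(\omega)\ge OPT$ and $f(E)\le n\cdot OPT$. For a
suitable $T=poly(n)$ and a uniformly random $k$, we obtain
$\E L^k(\xi^k)\ge OPT/2$. We use $\xi'=\xi^k$. Averaged over this choice,
$\E f(S)=\Omega(OPT/\log^7n)$.

It remains to produce a feasible set. Keep $\xi'$ fixed and sample $(S,\by)$. By
integrality, we can round $\by$ randomly to an integer vector of $W$ between
$\lfloor\by\rfloor$ and $\lceil\by\rceil$, with mean $\by$. This vector still
dominates $\one_S$. Repeatedly subtract from it a $\{0,1\}$-vector of $W$ that it
dominates and that covers a new element of $S$. Such a vector exists by conformal
decomposition, and can be found by linear programming. After padding with empty
sets, we have $n$ feasible sets covering $S$. Let $C$ be one of them, chosen
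uniformly. Then
$$\Pr[e\in C]=O\Big(\frac{\log n}{n}\Big)\qquad\mbox{and}\qquad
 \E f(C\mid D)\ge\frac{\E f(S)-f(D)}{n}$$
for every element $e$ and every fixed set $D$.

Take $n$ independent copies $C_1,\ldots,C_n$, and let $D$ be their union. Iterating
the second inequality gives $\E f(D)\ge(1-1/e)\E f(S)$. Let $\lambda$ be the
largest coordinate of $\sum_k\one_{C_k}$, or $1$ if this sum is zero. By the
Chernoff bound, $\lambda=O(\log n)$ except with probability $n^{-3}$. The
exceptional event contributes at most $OPT/n^2$ to $\E f(D)$.

The vector $\lambda^{-1}\sum_k\one_{C_k}$ lies in the integral polytope
$W\cap[0,1]^E$, and is at least $1/\lambda$ on $D$. Write it as a convex
combination of feasible sets. By Lemma~\ref{lem:sample}, one of them has value at
least $f(D)/\lambda$. The expected value of this set is $\Omega(OPT/\log^8n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
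Normalize $f$, and restrict it to arcs that lie in some directed cut. View the
digraph as one cut gate with these arcs as ports, and put $R_i=\{i\}$ and
$\eps=1/12$. Let $Q$ be the section $m=1$ of its cone, and define $\xi^\circ$ as
before. Apply Lemma~\ref{lem:gate} to $\xi=\xi'+\xi^\circ$, which has $m=2$, with
$\varphi=f$. By (iv), the affine function
$$L=\theta^{-1}\Big(\ell+\sum_i\E f(\{i\}\mid S_i)\,x_i(\cdot)\Big)$$
is at least $OPT$ at the profile of an optimal cut. By (ii) and (iii),
$L(\xi')\le O(\log^4n)\E f(R)$. The sampled run gives a directed cut containing
$R$, and we choose $\xi'$ as in the previous proof.
\end{proof}

\paragraph{Technical remarks}
Since $x_i\le m$, an execution of a node executes each descendant at most once in
expectation. It therefore takes expected polynomial time. The function
$\varphi_\nu$ is the expected marginal value of $f$ with respect to a union of at
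most $H+1$ independent random sets, each of which we can sample. So the gradient
estimates also take expected polynomial time.

Rounding these estimates to multiples of $f(E)/poly(n)$ keeps the projections,
which are convex quadratic programs, of polynomial encoding length. Continuous
random variables are simulated with polynomially many bits. Both changes have a
negligible effect on the guarantee. Finally, the output never exceeds $OPT$. By
stopping long executions and returning the best of polynomially many repetitions, we
get the same guarantee with high probability, in worst-case polynomial time.

\section{Rounding a single gate}\label{sec:gates}

Here we prove Lemma~\ref{lem:gate}. Part (v) will be evident from the
constructions.

\subsection{Cut gates}

Let $c_0$ be a large constant, and put
$$h=\lceil\log_2N\rceil,\quad \eta=\frac{\eps}{h},\quad \mu=\min\{1,m\},\quad
 \Lambda=c_0h,\quad w=\frac{\eps\eta\mu}{2\Lambda},\quad
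 w_j=2^{j-h}w,\quad r_j=\frac{w_j}{\eta^2}.$$
Note that $w_0\le\eps/N$. Subdivide each port with $x_i>0$ into
$k_i=\lfloor x_i/w_0\rfloor$ arcs, called {\em segments}. Potentials are extended
to the new vertices by linear interpolation. Then $p$ increases by between $w_0$
and $2w_0$ along each segment, and
\begin{equation}\label{eq:segments}
(1-\eps)x_i\le k_iw_0\le x_i.
\end{equation}
The subdivided digraph has $poly(N)$ vertices. Write $u\preceq v$ if $v$ is
reachable from $u$. A segment $a$ has tail $a^-$ and head $a^+$, and we write
$a\prec b$ if $a^+\preceq b^-$.

\paragraph{Construction}
Give each vertex $v$ an independent exponential variable $\chi_v$ of mean $1$. For
a segment $a$ and $0\le j<h$, let
$$P_j(a)=\max_{v\preceq a^-}\big(p(v)+r_j\chi_v\big),\qquad
 P'_j(a)=\min_{v\succeq a^+}\big(p(v)-r_j\chi_v\big).$$
Let $\alpha_j(a)$ and $\beta_j(a)$ be the vertices attaining these values. Together
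they form the {\em $j$-th label} of $a$. The {\em position} of $a$ is
$$z(a)=p(a^-)+\eta\sum_{j=0}^{h-1}\big(P_j(a)+P'_j(a)\big).$$

Call $a$ {\em stable} if all $\chi_v\le\Lambda$ and, for each $j$, the winners in
$P_j(a)$ and $P'_j(a)$ beat all other candidates by at least $\eta r_j$. For large
$c_0$, the first condition fails with probability at most $\eps$. By
Lemma~\ref{lem:exp}, each segment is therefore stable with probability at least
$1-\eps-2h\eta=1-3\eps$.

For a stable segment, $P_j(a)-p(a^-)$ and $p(a^+)-P'_j(a)$ lie in
$[0,r_j\Lambda]$, and so do $p(a^-)-p(\alpha_j(a))$ and $p(\beta_j(a))-p(a^+)$.
Consequently
\begin{align}
p(\beta_j(a))-p(\alpha_j(a))&\le2w_0+2r_j\Lambda,\label{eq:short}\\
|z(a)-(1+2\eps)p(a^-)|&\le\Lambda w/\eta+2\eps w_0\le\eps\mu.\label{eq:near}
\end{align}
The perturbation is designed to give the following separation.

\begin{lemma}\label{lem:separate}
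If $a\prec b$ are stable, then $z(b)-z(a)\ge w_0$. If their $j$-th labels differ,
then $z(b)-z(a)\ge w_j$.
\end{lemma}

\begin{proof}
We have $p(b^-)\ge p(a^+)\ge p(a^-)+w_0$. Every ancestor of $a^-$ is an ancestor of
$b^-$, and every descendant of $b^+$ is a descendant of $a^+$. Thus
$P_j(b)\ge P_j(a)$ and $P'_j(b)\ge P'_j(a)$ for all $j$, which proves the first
claim.

If $\alpha_j(a)\ne\alpha_j(b)$, then $\alpha_j(a)$ is a losing candidate for $b$,
so $P_j(b)\ge P_j(a)+\eta r_j$. If $\beta_j(a)\ne\beta_j(b)$, then $\beta_j(b)$ is
a losing candidate for $a$, so $P'_j(b)\ge P'_j(a)+\eta r_j$. In either case the
positions differ by at least $\eta^2r_j=w_j$.
\end{proof}

For $0\le j\le h$, partition the stable segments into {\em $j$-cells}. Two segments
are in the same $j$-cell if their positions lie in the same interval
$[kw_j,(k+1)w_j)$, $k\in\mathbb Z$, and their labels with indices $j,\ldots,h-1$
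agree. The cells form a forest. We regard the segments in a $0$-cell as its
children.

A {\em window} is an interval $[kw,(k+1)w)$ meeting
$[-\eps\mu,(1+2\eps)m+\eps\mu]$. By (\ref{eq:near}), the windows contain the
positions of all stable segments. Their number $J$ satisfies
$(1+2\eps)m\le Jw\le(1+5\eps)m$.

Choose a window uniformly, and activate its $h$-cell if there is one. An active
$j$-cell with $j\ge1$ chooses one half of its interval with a fresh fair coin, and
activates all its children in that half. An active $0$-cell activates all its
segments. Given the variables $\chi_v$, each $j$-cell is active with probability
$\rho w_j/m$, and each stable segment with probability $\rho w_0/m$, where
$$\rho=m/(Jw)\in[1-5\eps,1].$$

No two active segments satisfy $a\prec b$. Indeed, by Lemma~\ref{lem:separate} they
would lie in different $0$-cells. Let $j\ge1$ be least such that they share a
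$j$-cell. Both lie in the half chosen by this cell, so their $(j-1)$-th labels
differ while their positions are less than $w_{j-1}$ apart. This contradicts the
lemma.

Write the left end of the chosen window as $(1+2\eps)\zeta$. Then
$-\frac12\le\zeta\le m+\frac12$, and by (\ref{eq:near}) every active segment has
$|p(a^-)-\zeta|\le\frac12$. Let $U$ consist of all vertices with
$p(v)>\zeta+\frac12$, and all vertices reachable from $t$ or from the head of an
active segment. No arc leaves $U$. Every vertex of $U$ has positive potential, so
$s\notin U$. The tail of an active segment has potential less than $m$ and is not
reachable from an active head, so it is not in $U$ either.

Thus $U$ is closed, and all active segments enter it. Our run is the restriction of
$U$ to the original vertices. We mark the ports that contain an active segment. A
port contains at most one.

\paragraph{Analysis of the construction}
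{\em Part (i).} By (\ref{eq:segments}), port $i$ is marked with probability at most
$k_iw_0/m\le x_i/m$. A port $i=(u,v)$ can enter $U$ only if
$p(u)-\frac12\le\zeta\le p(v)+\frac12$. At most $(1+2\eps)(x_i+1)/w+1$ windows
satisfy this, which gives probability at most $(x_i+2)/m$.

\smallskip
{\em Part (ii).} Condition on the variables $\chi_v$. For a cell or stable segment
$c$, let $R_c$ be the random set produced when $c$ is activated. For a segment of
port $i$, this is a copy of $R_i$. For every cell $c$, independently form a set
$D_c$, the union of independent copies of $R_{c'}$ over {\em all} children $c'$ of
$c$. Let $S_c$ be the union of the sets $D_{c'}$ over the proper ancestors $c'$ of
$c$, and put
$$V(c)=\E\varphi(R_c\mid S_c),$$
with $R_c$ independent of $S_c$.

A cell activates one of at most two groups of children, uniformly. Subadditivity,
and Lemma~\ref{lem:union} applied to each group, give
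\begin{equation}\label{eq:cell}
\E\varphi(D_c\mid S_c)\le2V(c),\qquad
V(c)\ge\sum_{c'\mbox{\scriptsize\ a child of }c}
 \Pr[c'\mbox{ active}\mid c\mbox{ active}]\,V(c').
\end{equation}
Starting at the windows and iterating the second inequality, we get
\begin{equation}\label{eq:level}
\rho w_j\sum_{j\mbox{\scriptsize-cells }c}V(c)\le m\,\E\varphi(R),\qquad
\rho w_0\sum_{a\mbox{\scriptsize\ stable}}V(a)\le m\,\E\varphi(R).
\end{equation}

To sample the context $S_i$, draw fresh variables $\chi_v$ and a uniformly random
segment $a$ of port $i$. Take $S_a$ if $a$ is stable, and the whole ground set $E$
otherwise. (If $x_i=0$, take $S_i=\emptyset$.) Averaging the second inequality of
(\ref{eq:level}) over the $\chi_v$ gives
$$\sum_i\rho w_0k_i\,\E\varphi(R_i\mid S_i)\le m\,\E\varphi(R).$$
Part (ii) follows from (\ref{eq:segments}).

\smallskip
{\em Part (iii).} Define a function $\lambda_c$ on $\cK_g$ for each cell $c$. For a
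$j$-cell with $j<h$ and $j$-th label $(\alpha,\beta)$, it is the potential of
$\beta$ minus the potential of $\alpha$. This is linear, and it is nonnegative
because $\alpha\preceq\beta$. For an $h$-cell, $\lambda_c$ is the constant $1$ if
$m(\xi)\ge1$, and the intensity $m(\cdot)$ otherwise. Put
$$\ell=\E\sum_{\mbox{\scriptsize cells }c}2V(c)\lambda_c,$$
where the expectation is over the $\chi_v$. By (\ref{eq:short}) and the choice of
$w$, every $j$-cell satisfies $\lambda_c(\xi)=O(\Lambda/\eta^2)\,w_j$, also when
$j=h$. By (\ref{eq:level}),
$$\ell(\xi)\le O(h\Lambda/\eta^2)\,m\,\E\varphi(R)
 =O(\eps^{-2}\log^4N)\,m\,\E\varphi(R).$$

{\em Part (iv).} For each port with $x_i(\omega)>0$, choose a uniformly random
segment $a_i$. Extend the potential of $\omega$ to the subdivided digraph by placing
its entire increase along port $i$ on $a_i$. The extension $\hat\omega$ is integral
and nondecreasing along arcs, and its mean is the linear interpolation of $\omega$.

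Condition on the $a_i$ and the $\chi_v$. Call a cell {\em touched} if it contains
some $a_i$. Every touched cell has $\lambda_c(\hat\omega)\ge1$; for $j<h$ this is
because $\alpha\preceq a_i^-$ and $a_i^+\preceq\beta$. Let $D$ be the union of the
sets $D_c$ over the touched cells. Adding these sets from the top down and using
(\ref{eq:cell}), we obtain
$$\E\varphi(D)\le\sum_{c\mbox{\scriptsize\ touched}}\E\varphi(D_c\mid S_c)
 \le\sum_c2V(c)\lambda_c(\hat\omega).$$
If $a_i$ is stable, then $S_{a_i}\subseteq D$. Hence
$$\varphi\Big(\bigcup_{a_i\mbox{\scriptsize\ stable}}O_i\Big)\le
 \varphi(D)+\sum_{a_i\mbox{\scriptsize\ stable}}\varphi(O_i\mid S_{a_i}).$$
Now take full expectations. The right-hand side is at most
$\ell(\omega)+\sum_i\E\varphi(O_i\mid S_i)$. By Lemma~\ref{lem:sample}, the
left-hand side is at least $(1-3\eps)\varphi(\bigcup_iO_i)$. This proves
Lemma~\ref{lem:gate} for cut gates.

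\subsection{Path gates}

Here $h\le\lceil\log_2N\rceil$ is the parameter of the cone, and $\eta=\eps/h$. We
keep only the vertices incident with the support of $x^0$. Each lies on an $s$-$t$
walk within this support.

\paragraph{Construction}
Each $x^j$ is an $s$-$t$ flow of value $m$ in the complete digraph. So is
$$q=(1-\eps)x^0+\eta\sum_{j=0}^{h-1}x^j,$$
from which we omit the loop at $t$. Consider the Markov chain that leaves each
vertex in proportion to $q$ and stops at $t$. A transition from the first term is a
{\em step}, and one from the second is a {\em jump} of scale $j$. To obtain a run,
start at $s$ and expand every jump into a walk. Mark the uses of ports that come
from steps.

Let $G(v,u)$ be the expected number of visits to $u\ne t$ when the chain starts at
$v$. Both $mG(s,\cdot)$ and the outflow of $q$ solve the balance equations of this
absorbing chain, so they are equal. Thus port $i$ has $(1-\eps)x_i/m$ marked uses
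in expectation, and the expanded jumps add $\eps x_i/m$. This proves (i). It also
shows that $G(s,u)\ge1/(2N^2)$.

The expected duration of the chain is $poly(N)$ from every starting vertex. To see
this, add a transition from $t$ to $s$ with flow $m$. The new chain is irreducible,
its stationary transition frequencies are proportional to the flow, and the total
flow is at most $3N^2$. An arc $(u,v)$ in the support of $x^0$ has flow at least
$1/(2N)$. By Kac's formula, the mean time between its traversals is at most $6N^3$,
and so is the mean time to reach $u$ from $v$. Following a path from $s$ backwards,
we see that the mean time to reach $s$ from any other vertex is at most $6N^4$. The
chain can enter $s$ only from $t$, so the claim follows. In particular,
\begin{equation}\label{eq:green}
\ln\big(eG(u,u)/G(s,u)\big)=O(\log N).
\end{equation}

A {\em trajectory} records the transitions of the chain, together with an
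independent copy of $R_i$ for each step along a port $i$. Other transitions carry
the empty set. The {\em content} of a trajectory is the union of these sets. For a
port $i=(u,v)$ with $x_i>0$, let $S_i$ be the content of a trajectory from $v$. For
other ports let $S_i=\emptyset$.

\paragraph{Analysis of the construction}
{\em Part (ii).} The {\em gain} of a nonempty trajectory is the marginal value,
under $\varphi$, of its first set with respect to the content of the rest. Let
$V(u)$ be the expected gain of a trajectory from $u$. The value of a content is the
sum of the gains of all suffixes. By the Markov property,
\begin{equation}\label{eq:pathvalue}
m\,\E\varphi(R)=m\sum_uG(s,u)V(u)=(1-\eps)\sum_ix_i\,\E\varphi(R_i\mid S_i).
\end{equation}

{\em Part (iv).} Put $b_j=1-\eps+j\eta$ for $0\le j\le h$. Let $\ell$ be the linear
function whose coefficient at $x^j(v,v')$, for $j<h$, is
$$c_j(v,v')=\sum_uV(u)\big(b_jG(v,u)-b_{j+1}G(v',u)\big)_+.$$
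All other coefficients are zero.

Consider one of the walks $v_0,\ldots,v_{2^h}$ whose profiles make up $\omega$. For
$1\le k\le2^h$, let $2^{j(k)}$ be the largest power of two dividing $k$. For
$k<2^h$, call $k'=k+2^{j(k)}$ the parent of $k$. This defines a tree with root
$2^h$, and $j(k')>j(k)$. Let $T_k$ be a random trajectory from $v_k$ with
probability $b_{j(k)}$, and the empty trajectory otherwise. At the root,
$v_{2^h}=t$, so the trajectory is always empty. We will couple the $T_k$.

All possible trajectories form a tree under the suffix relation. Let $\tau$ be a
nonempty trajectory starting at $u$, and let $\Pr_u[\tau]$ be its probability from
$u$. A trajectory from $v$ has suffix $\tau$ with probability $G(v,u)\Pr_u[\tau]$.
By Lemma~\ref{lem:couple}, we can couple $T_k$ and $T_{k'}$ so that every such
$\tau$ is a suffix of $T_k$ but not of $T_{k'}$ with probability
$$\big(b_{j(k)}G(v_k,u)-b_{j(k')}G(v_{k'},u)\big)_+\Pr\nolimits_u[\tau].$$
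Let $D_k$ be the content of $T_k$. Then $\varphi(D_k\mid D_{k'})$ is at most the
total gain of the suffixes of $T_k$ that are not suffixes of $T_{k'}$. Hence
$\E\varphi(D_k\mid D_{k'})\le c_{j(k)}(v_k,v_{k'})$.

Realize all these couplings at once by sampling each $T_k$ conditionally on its
parent. Do this independently for every walk of $\omega$, and let $D$ be the union
of all contents. The index pairs $(k,k')$ are distinct dyadic intervals, each
counted in the profile at scale $j(k)$. Adding the contents from the root down
gives $\E\varphi(D)\le\ell(\omega)$.

For every port $i$ used by $\omega$, fix one traversal, ending at $v_k$ say. Call
$i$ {\em served} if $v_k=t$ or $T_k$ is nonempty. This has probability at least
$1-\eps$. Conditioned on it, $D_k\subseteq D$ has the distribution of $S_i$. By
Lemma~\ref{lem:sample},
$$(1-\eps)\varphi\Big(\bigcup_iO_i\Big)\le
 \E\varphi\Big(\bigcup_{i\mbox{\scriptsize\ served}}O_i\Big)\le
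 \ell(\omega)+\sum_i\E\varphi(O_i\mid S_i).$$

{\em Part (iii).} Write $\Delta(y,y')=(y-y')^2/(y+y')$, with $\Delta(0,0)=0$. For
$y,y'\ge0$, the arithmetic-geometric mean inequality gives
$$b_jy-b_{j+1}y'\le|y-y'|-\frac\eta2(y+y')\le\frac{\Delta(y,y')}{2\eta}.$$
Because of the jumps, $\sum_{j<h}x^j\le q/\eta$ away from the loop at $t$.
Therefore
\begin{equation}\label{eq:energy}
\ell(\xi)\le\frac1{2\eta^2}\sum_uV(u)
 \sum_{v,v'}q(v,v')\,\Delta\big(G(v,u),G(v',u)\big).
\end{equation}

Fix $u$, and put $\psi(y)=y\ln(eG(u,u)/y)$, with $\psi(0)=0$. Since
$\psi''(y)=-1/y$, Taylor's formula shows that for $y>0$ and $y'\ge0$,
$$\tfrac12\Delta(y,y')\le\psi(y)-\psi(y')+\psi'(y)(y'-y).$$
Sum this over $(v,v')$ with weights $q(v,v')$, taking $y=G(v,u)$ and $y'=G(v',u)$.
Transitions with $y=0$ also have $y'=0$ and can be omitted. The last term sums to
zero at each $v\ne u$, because $G(v,u)$ is the mean of $G(v',u)$ after one
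transition. It vanishes at $v=u$, because $\psi'(G(u,u))=0$. By flow conservation,
the other terms sum to $m\psi(G(s,u))$.

By (\ref{eq:green}), the inner sum in (\ref{eq:energy}) is therefore
$O(\log N)\,mG(s,u)$. Together with (\ref{eq:pathvalue}), this gives
$\ell(\xi)\le O(\eps^{-2}\log^3N)\,m\,\E\varphi(R)$. The proof of
Lemma~\ref{lem:gate} is complete.

\section{Decomposition into gates}\label{sec:decomp}

It remains to prove Lemma~\ref{lem:decomp}. We use Seymour's theorem in the tree
form of Dinitz and Kortsarz; see also \cite{FGLS18}. A {\em cycle} of a binary
matroid is a disjoint union of circuits.

\begin{theorem}[\cite{Sey80,DK14}]\label{thm:seymour}
Given a regular matroid $M$ on $E$, we can find in polynomial time a tree $\cT$
and, for each node $c$, a regular matroid $M_c$ on a set $E_c$, such that:
\begin{enumerate}
\item Each $M_c$ is graphic, cographic, or obtained from $R_{10}$ by deleting
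elements and adding parallel ones. In the last case its rank is at most $5$.
\item The sets $E_c$ and $E_{c'}$ are disjoint unless $c$ and $c'$ are adjacent.
For adjacent nodes, the {\em interface} $E_c\cap E_{c'}$ is empty, a single
element, or a three-element circuit of both matroids.
\item The set $E$ consists of the elements lying in exactly one $E_c$. The cycles
of $M$ are the sets $C\cap E$, where $C\subseteq\bigcup_cE_c$ meets every $E_c$ in
a cycle of $M_c$.
\end{enumerate}
\end{theorem}

Apply this to the column matroid of $B$. We need a version with signs. Represent
$M_c$ by a regular space $W_c$: the circulations of a digraph, the potential
differences on the arcs of a digraph, or the kernel of a totally unimodular matrix
with five rows. These representations can be found in polynomial time
\cite{Sch86}. By negating coordinates, make $(1,1,1)$ a signed circuit on every
three-element interface, on both sides.

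Let $\widetilde W$ consist of the vectors on $\bigcup_cE_c$ whose restriction to
each $E_c$ lies in $W_c$. Call such a vector {\em simple} if each restriction is
zero or a signed circuit, each interface has at most one nonzero entry, and the
nodes with nonzero restriction are connected through nonzero interfaces.

\begin{lemma}\label{lem:signs}
After suitable coordinates in $E$ are negated in the spaces $W_c$, the projection
of $\widetilde W$ to $E$ is $W$. Every feasible set is a disjoint union of at most
$n$ sets whose indicator vectors are projections of simple vectors.
\end{lemma}

\begin{proof}
A signed circuit of $W_c$ cannot have entries $(1,-1,0)$ on an interface. If it
did, adding $(1,1,1)$ would give a vector with entries $(2,0,1)$, supported on an
independent set together with one more element. This vector would have minimal
support, contradicting regularity.

Let $\by\in\widetilde W$ and $e\in E$, with $y_e\ne0$. Subtract a multiple of
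$(1,1,1)$ on each three-element interface to make the median entry zero. This does
not change the projection. Now every signed circuit of any $W_c$ that conforms to
$\by$ meets each interface in at most one element. Choose a conforming circuit
through $e$. Whenever a chosen circuit meets a new interface, choose a conforming
circuit through the same element at the node on the other side. Since $\cT$ is a
tree, this produces a simple vector that conforms to $\by$ and is nonzero at $e$.

It follows that the projection $W'$ of $\widetilde W$ is regular, and that its
minimal supports are cycles of $M$. Conversely, write a circuit of $M$ as
$C\cap E$, as in Theorem~\ref{thm:seymour}. Taking symmetric differences with
three-element interfaces, we may assume that $C$ meets each interface at most once.
Grow a simple vector from an element of $C\cap E$ as above, now choosing circuits
inside $C$ and signing each to agree with its predecessor. This gives a nonzero
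vector of $W'$ supported in $C\cap E$.

So $W'$ and $W$ are regular spaces with the same matroid. By Camion's uniqueness
theorem \cite{Oxl11}, they differ only by negating coordinates. The signs can be
found by comparing fundamental circuits with respect to one basis. Finally, given a
feasible set, subtract from its indicator vector the projection of a conforming
simple vector, and repeat.
\end{proof}

\paragraph{Clusters}
We decompose $\cT$ recursively into subtrees, called {\em clusters}, each joined to
the rest of $\cT$ by at most two {\em boundary edges}. Start with $\cT$ itself. If a
cluster $K$ has at most one boundary edge, its {\em center} $c$ is a centroid.
Otherwise, $c$ is the node closest to a centroid on the path in $K$ between the two
boundary edges. The children of $K$ are the components of $K-c$.

Each child inherits at most one boundary edge of $K$. A child with more than half
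of the nodes inherits none, and is split at a centroid next. So the hierarchy has
depth $O(\log n)$.

For each boundary edge of $K$, consider the path that starts at $c$ and ends with
this edge, and take the interface on the first edge of that path. Let $Z_K$ be the
union of these at most two interfaces. Call a child {\em special} if it inherits a
boundary edge, and {\em ordinary} otherwise. Every element of $E_c\setminus Z_K$
lies in $E$ or in the interface with an ordinary child.

A {\em state} $\sigma$ of $K$ is a $\{0,\pm1\}$-vector on its boundary interfaces,
with at most one nonzero entry on each. A {\em realization} of $(K,\sigma)$ is a
vector on $\bigcup_{c'\in K}E_{c'}$ that equals $\sigma$ on these interfaces and
restricts to a member of $W_{c'}$ for each $c'\in K$. The difference of two
realizations extends by zero to a vector of $\widetilde W$. So $B$ takes the same
value $\bd_{K,\sigma}$ on the projections to $E$ of all realizations, and
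$\bd_{K,0}=0$.

Call $\sigma$ {\em admissible} if some realization has projection
$\bu_{K,\sigma}\in[0,1]^E$. We can test this, and find $\bu_{K,\sigma}$, by linear
programming.

\paragraph{Construction}
For each cluster $K$ and admissible state $\sigma$, we build a path gate
$g(K,\sigma)$ with demand $\bd_{K,\sigma}$. It is initial when $\sigma=0$.

First we assign calls to the signed elements $(e,\pm)$, for $e\in E_c\setminus Z_K$.
If $e\in E$, then $(e,+)$ calls $e$ and $(e,-)$ is forbidden. If $e$ lies in the
interface with an ordinary child $K'$, then $(e,\pm)$ calls
$g(K',\pm\one_{\{e\}})$ when this state is admissible, and is forbidden otherwise.

The gate $g(K,\sigma)$ is a parallel composition of branches, joined by arcs that
are not ports. Each branch fixes a $\{0,\pm1\}$-vector $\tau$ on $Z_K$, consistent
with $\sigma$ and with at most one nonzero entry per interface. Together, $\sigma$
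and $\tau$ determine the states of the special children. We require these to be
admissible, and the branch begins with one port calling each of them that is
nonzero.

The rest of the branch generates a vector of $W_c$ equal to $\tau$ on $Z_K$. Its
entry at any other element $e$ is the number of uses of $(e,+)$ minus the number of
uses of $(e,-)$. If $\tau=0$ and $\sigma\ne0$, this part is omitted, and the vector
is zero. Otherwise there are three cases.

\medskip\noindent{\bf $M_c$ is graphic.}
Form a digraph with a port for each permitted signed element, directed forwards for
$+$ and backwards for $-$. If $\tau$ prescribes one arc $(u,v)$, the branch contains
a copy of this digraph, entered at $v$ and left at $u$. If it prescribes two arcs
$(u,v)$ and $(u',v')$, use two copies in series, from $v$ to $u'$ and from $v'$ to
$u$. If $\tau=0$, make a branch for each vertex $v$, entered and left at $v$. This
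last case occurs only in initial gates.

\medskip\noindent{\bf $M_c$ is cographic.}
Make a branch for each assignment of potentials $0$ and $1$ to the endpoints of the
arcs in $Z_K$ that gives differences $\tau$. The branch calls a new cut gate,
defined as follows. Take the vertices of the representing digraph and new terminals
$s,t$. Merge the endpoints assigned $0$ into $s$, and those assigned $1$ into $t$.
For each arc $e=(u,v)$ outside $Z_K$, add a vertex $e^*$, a port $(u,e^*)$ for
$(e,+)$, and a port $(v,e^*)$ for $(e,-)$. For a forbidden signed element, the arc
is not a port and we add its reverse, so that it never enters a closed set. A run
$U$ then generates the entry $\one_U(v)-\one_U(u)$ at $e$. The demand of the cut
gate is $\bd_{K,\sigma}$ minus the demands of the special children called by the
branch.

\medskip\noindent{\bf $M_c$ has rank at most 5.}
Signed columns lie in $\{0,\pm1\}^5$, and circuits have at most six elements. Make
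a branch for each sequence of at most six such vectors whose sum cancels the signed
columns prescribed by $\tau$. For each term of the sequence in turn, the branch
offers a choice among all permitted signed elements with that column.

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Subdivide parallel arcs in the path gates, and add the loop at $t$. For a cluster
at depth $d\ge0$, give its path gates level $2d+1$ and its cut gates level $2d+2$.

(a) Take any run of a branch, together with any run of its cut gate if it has one.
The vector generated at the center lies in $W_c$. On each child cluster, add up
realizations of the states called there. These sums agree with the center vector on
the interfaces, so together they form a realization of $(K,\sigma)$. Hence the
demands called add up to $\bd_{K,\sigma}$. This proves (a) for cut gates, and for
branches that call none. For the other branches, (a) holds by the definition of the
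demand of the cut gate.

(b) Use the unit vector for a port calling an element, and $\bu_{K',\sigma'}$ for a
port calling $g(K',\sigma')$. An element belongs to $O(\log n)$ clusters. Each
cluster has $O(1)$ cut gates, and each of these has at most six ports leading to
any one child cluster.

(c) A sequence of calls descends the hierarchy of clusters one step at a time. So
the clusters it visits are determined by the first and the last. From a non-initial
gate $g(K,\sigma)$ there are $O(1)$ ways to call a gate of a given child, directly
or through a cut gate. From an initial gate there are polynomially many. The call
forest therefore has size $poly(n)\cdot2^{O(\log n)}$.

(d) Take a simple vector from Lemma~\ref{lem:signs}, and let $K$ be the smallest
cluster containing all nodes where it is nonzero. It has state $0$ on $K$ and, by
connectedness, is nonzero at the center. Start at $g(K,0)$, and in each gate reached
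follow a branch whose $\tau$ agrees with the simple vector. All states that it
induces are admissible, since its restrictions realize them.

By connectedness, the vector vanishes on every child of state zero. For the same
reason, it vanishes at the center when $\sigma\ne0$ and $\tau=0$. Otherwise, its
restriction to the center is a signed circuit that uses only permitted signed
elements. In the graphic case this is a directed cycle, and deleting the prescribed
arcs leaves the walks required by a branch. In the cographic case it is the vector
of differences of a $\{0,1\}$-potential. We extend this potential by giving $e^*$
the larger of the potentials at the ends of $e$, which defines a run. In the last
case the circuit is one of the enumerated sequences.

Each ordinary child is called at most once, with the state induced by the simple
vector. By induction, the elements called are exactly those in the support of its
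projection, each once.
\end{proof}

\appendix

\section{Elementary probabilistic facts}

The following facts are standard. We include the short proofs.

\begin{lemma}\label{lem:sample}
If a random set $T$ contains each element of a fixed set $A$ with probability at
least $p$, then $\E\varphi(T)\ge p\,\varphi(A)$.
\end{lemma}

\begin{proof}
Order $A$, and let $c_e\ge0$ be the marginal value of $e$ with respect to its
predecessors. Then $\sum_ec_e=\varphi(A)$ and
$\varphi(T)\ge\sum_{e\in T\cap A}c_e$.
\end{proof}

\begin{lemma}\label{lem:union}
Let $R_1,\ldots,R_k,S,D$ be independent random sets, where $D$ contains a set
distributed as $\bigcup_iR_i$. Then
$\E\varphi(\bigcup_iR_i\mid S)\ge\sum_i\E\varphi(R_i\mid S\cup D)$.
\end{lemma}

\begin{proof}
The left-hand side equals
$\sum_i\E\varphi(R_i\mid S\cup R_1\cup\cdots\cup R_{i-1})$. In the $i$-th term,
replace $R_1\cup\cdots\cup R_{i-1}$ by a copy contained in $D$, and use
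submodularity.
\end{proof}

\begin{lemma}[cf.\ \cite{MPX13}]\label{lem:exp}
Let $c_v$ be finitely many real numbers, and let $\chi_v$ be independent
exponential variables of mean $1$. With probability at least $1-\eta$, the largest
of the numbers $c_v+\chi_v$ exceeds all others by at least $\eta$.
\end{lemma}

\begin{proof}
For every real $y$, we have $\Pr[\chi_v\ge y+\eta]\ge e^{-\eta}\Pr[\chi_v\ge y]$.
Condition on the other variables. The probability that $v$ wins by $\eta$ is then
at least $e^{-\eta}$ times the probability that $v$ wins. Sum over $v$.
\end{proof}

\begin{lemma}\label{lem:couple}
Let $\pi,\pi'$ be probability distributions on the nodes of a countable rooted
tree, and let $A_\tau$ be the subtree of a node $\tau$. There is a coupling
$(T,T')$ of $\pi$ and $\pi'$ such that, for every $\tau$,
$$\Pr[T\in A_\tau,\ T'\notin A_\tau]=\big(\pi(A_\tau)-\pi'(A_\tau)\big)_+.$$
\end{lemma}

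\begin{proof}
If the depth is bounded, process the nodes from the bottom up. At $\tau$, match as
much as possible of the unmatched mass of $\pi$ and $\pi'$ in $A_\tau$. The total
mass matched within $A_\tau$ is then $\min\{\pi(A_\tau),\pi'(A_\tau)\}$, as
required.

In general, start the same procedure at depth $d$. This gives the identity for all
nodes of depth at most $d$. The couplings of $\pi$ and $\pi'$ form a compact set in
total variation, so we may take a limit point as $d\to\infty$.
\end{proof}

\end{document}
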